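# Optimal Distortion-Energy Tradeoffs in Gaussian Sensor Networks: Feedback Versus Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ sensors that sample a Gaussian process on an interval and report to a collector node over a Gaussian channel with known, bounded, positive gains. Liu and Ulukus found that, at a fixed bandwidth and over a wide range of powers, feedback does not improve the order of the distortion. We ask what the sensors gain by listening when bandwidth is unlimited and only their total energy is counted. We treat a Sobolev-type class of processes with eigenvalues of order $k^{-x}$. Let $D$ be a small target distortion, let $R=D^{-1/(x-1)}$, and let $N$ exceed a constant multiple of $R$. If the sensors do not listen, the minimum energy is of order $R/(1+Nw)$, where $w$ is the distance over which the process changes by about $\sqrt D$. With perfect feedback it is of order $R^2/N$. If the sensors hear each other through noise and $N\ge R^{1+\epsilon}$, it is of order $R/N$. Thus, in dense networks, feedback improves the energy exponent exactly when $x>3$, while noisy cooperation is polynomially better than perfect feedback for every $x>1$.

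## I. Introduction

A sensor that monitors a slowly changing environment can use the channel many times for each measurement, but it cannot easily replace its battery. In this paper, we determine how much energy a dense network of such sensors needs in order to describe a Gaussian random process to a collector node. Our main interest is the value of the receive antennas at the sensors. We compare sensors that do not listen, sensors that listen to the collector, and sensors that listen to each other.

Liu and Ulukus [1], [2] introduced the network model that we use, with a fixed number of channel uses per realization and sum power $P$. For a class of processes with eigenvalues of order $k^{-x}$, and for a wide range of $P$, they showed that the minimum distortion is of order $(\log NP)^{1-x}$ and that feedback is unnecessary. In this paper, the number of channel uses is free. The distortion then decays polynomially, and the exponent depends on what the sensors hear.

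Jain, Gündüz, Kulkarni, Poor and Verdú [3] bounded the energy needed to send two correlated Gaussian variables over a multiple access channel, with and without feedback. Jiang, Yang, Høst-Madsen and Xiong [4] gave bounds for more terminals. In this paper, the source is a random process, so its effective dimension grows as the distortion decreases. The beamforming gain available for its fine details is the quantity that has to be found.

Bajwa, Haupt, Sayeed and Nowak [5] obtained power-distortion-latency scaling laws for noisy samples of a field, using coherent analog transmission by groups of sensors. We also use coherent groups. Our samples are noiseless, and our lower bounds hold for all codes, block lengths and bandwidths.

We first bound the information delivered per unit energy for arbitrary Gaussian processes. We then evaluate these bounds for the class $\mathcal B_x$ of Section III and construct schemes that meet them. For this class, and a total energy $E$ per realization with $NE$ large, the minimum distortion has the following orders.

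| The sensors hear | Range | $1<x<3$ | $x=3$ | $x>3$ |
|---|---|---|---|---|
| nothing | $E\le1$ | $(NE)^{-\frac{x-1}{2}}$ | $\frac{\sqrt{\log NE}}{NE}$ | $(NE)^{-\frac{2(x-1)}{x+1}}$ |
| the collector | $E\le1$ | $(NE)^{-\frac{x-1}{2}}$ | $(NE)^{-1}$ | $(NE)^{-\frac{x-1}{2}}$ |
| each other | $E\le N^{-\epsilon}$ | $(NE)^{-(x-1)}$ | $(NE)^{-2}$ | $(NE)^{-(x-1)}$ |

To our knowledge, none of the three laws was known. The last row meets the multiple-antenna lower bound of [1]. The first two rows require polynomially stronger lower bounds.

## II. System Model

The collector, node $0$, wishes to reconstruct $n$ independent realizations of a zero-mean Gaussian process $S(t)$, $0\le t\le1$, with continuous autocorrelation. Sensor $i$ observes each realization at $t_i=(i-1)/(N-1)$. The distortion is $\mathbb E\int_0^1(S-\hat S)^2dt$, averaged over the realizations. As in [1], the channel is
$$
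Y_i=\sum_{j\ne i}h_{ji}X_j+Z_i,\qquad i=0,\dots,N. \tag{1}
$$
The noises are independent standard Gaussian variables. The gains are known and satisfy $0<h_l\le h_{ji}\le h_u$.

A code uses the channel $nK$ times, where $n$ and $K$ are arbitrary. It has energy $E$ if
$$
\sum_{k=1}^{nK}\sum_{i=1}^N\mathbb E X_{i,k}^2\le nE .
$$
In the notation of [1], $E=KP(N)$. As there, the collector's energy is not counted. The nodes may share randomness $\Omega$ that is independent of the source and the noise.

Each input $X_{i,k}$ may depend on $\Omega$ and on all $n$ samples of sensor $i$. We distinguish three modes by what else it may depend on.

- **Open loop (O):** nothing else.
- **Feedback (F):** the past outputs $Y_0^{k-1}$ of the collector, known exactly.
- **Cooperation (C):** the sensor's own past outputs $Y_i^{k-1}$ in (1). The collector may also transmit. This is the model of [1].

Let $E_O(D)$, $E_F(D)$ and $E_C(D)$ be the infima of the energies that achieve distortion at most $D$. Lower bounds in mode F also cover any noisy link from the collector, since the sensors can simulate such a link.

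The letters $c,C$ denote positive constants that depend only on the process and on $h_l,h_u$. We write $f\asymp g$ if $cg\le f\le Cg$, and $\|V\|=(\mathbb EV^2)^{1/2}$ for a random variable $V$. Logarithms are natural.

## III. The Class of Gaussian Random Processes

Fix $x>1$. For a finite combination $\mu(f)=\sum_i a_if(s_i)$ with $s_i\in[0,1]$, put $\hat\mu(\omega)=\sum_i a_ie^{-\mathrm i\omega s_i}$. Define
$$
\|f\|_x^2=\int|\hat f|^2(1+\omega^2)^{x/2}d\omega,\qquad
\|\mu\|_{-x}^2=\int|\hat\mu|^2(1+\omega^2)^{-x/2}d\omega .
$$
Let $\mathcal B_x$ be the set of processes for which there are a constant $\Lambda$ and a nonempty open interval $\Gamma\subset(0,1)$ such that, for every $\mu$:

1. $\operatorname{Var}\mu(S)\le\Lambda\|\mu\|_{-x}^2$.
2. $\mu(f)^2\le\Lambda\|f\|_x^2\operatorname{Var}\mu(S)$ for every smooth $f$ supported in $\Gamma$.

Condition 1 says that the reproducing kernel space of $S$ embeds in the Sobolev space $H^{x/2}$. Condition 2 is the reverse embedding on one subinterval.

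Both conditions hold for every stationary process with spectral density of order $(1+\omega^2)^{-x/2}$, the second by the Cauchy–Schwarz inequality. This covers the Gauss-Markov process ($x=2$) and all Matérn processes. They also hold for Brownian motion and the Brownian bridge ($x=2$), and for $k$-fold integrated Brownian motion ($x=2k+2$), whose reproducing kernel norms are $L^2$ norms of a derivative.

The class $\mathcal B_x$ is not identical to the class $\mathcal A$ of [1]. It has the same eigenvalue decay $\lambda_k\asymp k^{-x}$, as the two lemmas below and the min-max principle show.

For $0<\tau\le1$, define the increasing function
$$
\gamma(\tau)=\begin{cases}\tau^{x-1},&x<3,\\ \tau^2\log(e/\tau),&x=3,\\ \tau^2,&x>3,\end{cases}
$$
and set $\gamma(0)=0$. Direct integration gives
$$
\tau^2\int_{|\omega|\le1/\tau}\omega^2(1+\omega^2)^{-x/2}d\omega\asymp\gamma(\tau). \tag{2}
$$
Our results involve two quantities, $R$ and $w$, defined by
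$$
R=D^{-1/(x-1)},\qquad \gamma(w)=D .
$$
The first is the order of the rate-distortion function. The second is $1/R$ for $x<3$, of order $\sqrt{D/\log(1/D)}$ for $x=3$, and $\sqrt D$ for $x>3$. We also fix $d=\lceil x\rceil$ and $\beta=\min\{1/2,(x-1)/4\}$.

**Lemma 1.** *Let $S\in\mathcal B_x$.*

*(a) $\|S(t)\|\le C$ and $\|S(t)-S(t')\|^2\le C\gamma(|t-t'|)$.*

*(b) Suppose that the points of $\mu$ lie in an interval of length $b\le1$, that $\sum|a_i|\le A$, and that $\mu$ vanishes on polynomials of degree at most $d$. Then $\|\mu(S)\|\le CAb^{(x-1)/2}$.*

*(c) If in addition $|\hat\mu(\omega)|\le A\varepsilon(1+b|\omega|)$ for all $\omega$, then $\|\mu(S)\|\le CA\varepsilon^\beta b^{(x-1)/2}$.*

*Proof.* Part (a) follows from condition 1, the bound $|1-e^{\mathrm i\omega\tau}|\le\min\{2,|\omega|\tau\}$, and (2). For the other parts, condition 1 gives
$$
\|\mu(S)\|^2\le\Lambda b^{x-1}\int|\hat\mu(u/b)|^2|u|^{-x}du .
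$$
Taylor's theorem gives $|\hat\mu(u/b)|\le A\min\{1,|u|^{d+1}\}$, which proves (b). Under (c), a geometric mean of the two bounds gives
$$
|\hat\mu(u/b)|\le A\varepsilon^\beta(1+|u|)^\beta\min\{1,|u|^{d+1}\}^{1-\beta}.
$$
The integral converges because $2\beta<x-1<2(1-\beta)(d+1)$. ∎

Fix a closed interval $\Gamma'\subset\Gamma$ of positive length. Fix also a smooth nonzero function $\psi$ supported in $(0,1)$, with $|\psi|\le1$.

**Lemma 2.** *Let $S\in\mathcal B_x$.*

*(a) For $t,t'\in\Gamma'$, we have $\operatorname{Var}S(t)\ge c$, and the correlation coefficient satisfies $1-|r(t,t')|\ge c\gamma(|t-t'|)$.*

*(b) Divide $\Gamma'$ into $m$ equal intervals, and let $\psi_g$ be $\psi$ translated and dilated to the $g$-th one. Then $S$ can be realized as*
$$
S=S'+\delta\sum_{g=1}^m\xi_g\psi_g,\qquad \delta^2=c_1m^{1-x}, \tag{3}
$$
*where the $\xi_g$ are independent standard Gaussian variables, $S'$ is a Gaussian process independent of them, and $c_1>0$ does not depend on $m$.*

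*Proof.* (a) Let $\chi$ be smooth, supported in $\Gamma$, and equal to one on $\Gamma'$. If the points of $\mu$ lie in $\Gamma'$, then $\mu(F)=\mu(\chi F)$ for every Schwartz function $F$. Multiplication by $\chi$ is bounded in $\|\cdot\|_x$. Hence condition 2 and duality give $\|\mu\|_{-x}^2\le C\operatorname{Var}\mu(S)$.

Taking $\mu(f)=f(t)$ bounds the variance from below. For $\mu(f)=f(t)-af(t')$ and $\tau=|t-t'|$, we have $|\hat\mu(\omega)|^2\ge\sin^2(\omega\tau)$. By (2), $\operatorname{Var}\mu(S)\ge c\gamma(\tau)$ for every real $a$. The minimum over $a$ is $(1-r^2)\operatorname{Var}S(t)\le C(1-|r|)$.

(b) Let $b=|\Gamma'|/m$ and $f=\sum_gy_g\psi_g$. We have $(1+\omega^2)^{x/2}\le Cb^{-x}(1+(b\omega)^{2d})$. Since the supports are disjoint, Plancherel's theorem gives $\|f\|_x^2\le Cb^{1-x}\sum y_g^2$. Condition 2 with $y_g=\mu(\psi_g)$ now yields
$$
\sum_g\mu(\psi_g)^2\le Cb^{1-x}\operatorname{Var}\mu(S).
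$$
Thus, for small $c_1$, the covariance of $S$ minus $\delta^2\sum_g\psi_g(t)\psi_g(t')$ is positive semidefinite. We take this difference as the covariance of $S'$. ∎

## IV. Lower Bounds on the Minimum Energy

### A. Arbitrary Gaussian Random Processes

Write $S=S'+B$, where $S'$ and $B$ are independent zero-mean Gaussian processes. We reveal $W=(S'^n,\Omega)$ to the collector and bound
$$
\mathcal I=I(B^n;Y_0^{nK}\mid W).
$$
The number $G$ in the next theorem is the beamforming gain available for describing $B$.

**Theorem 1.** *Every code of energy $E$ satisfies $\mathcal I\le\frac12h_u^2\,G\,nE$ in each of the following cases.*

*(a) The mode is arbitrary and $G=N$.*

*(b) The mode is F, and the sensors can be partitioned into groups of size at most $G$ whose samples of $B$ are mutually independent.*

*(c) The mode is O, $\operatorname{Var}B(t_i)\le\varepsilon\operatorname{Var}S(t_i)$ for all $i$, and*
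$$
G=4\max_{i}\sum_{j}\min\Big\{1,\frac{\varepsilon}{1-|r(t_i,t_j)|}\Big\},
$$
*where $i,j$ range over the sensors at which $B$ has positive variance.*

Part (b) is a form of the principle that feedback does not enlarge the wideband capacity of a multiple access channel with independent messages [6]. We prove it by an argument in the spirit of dependence balance [7]. Part (c) is a conditional version of the maximal correlation method [8], [9].

*Proof.* Let $T_k=\sum_{i\ge1}h_{i0}X_{i,k}$.

(a) The chain rule and the Gaussian maximum entropy bound give
$$
2\mathcal I\le\sum_k\mathbb E\operatorname{Var}(T_k\mid W). \tag{4}
$$
The claim follows from $T_k^2\le h_u^2N\sum_iX_{i,k}^2$.

(b) Let $B_g$ denote all samples of $B$ in group $g$, and put $\mathcal I_g=I(B_g;Y_0^{nK}\mid W)$. Independence gives $\sum_g\mathcal I_g\le\mathcal I$. Let $\mathcal G_k=(W,Y_0^{k-1})$. The contribution $U_{g,k}$ of group $g$ to $T_k$ is a function of $(\mathcal G_k,B_g)$.

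We use the I-MMSE identity [10]. It states that, for $T$ of finite variance and an independent standard Gaussian $Z$,
$$
2I(T;T+Z)=\int_0^1\big\|T-\mathbb E[T\mid\sqrt u\,T+Z]\big\|^2du .
$$
Let $\hat T_k(u)=\mathbb E[T_k\mid\mathcal G_k,\sqrt u\,T_k+Z]$. Define $\hat T_{g,k}(u)$ by conditioning also on $B_g$. We have
$$
I(B_g;Y_{0,k}\mid\mathcal G_k)=I(T_k;Y_{0,k}\mid\mathcal G_k)-I(T_k;Y_{0,k}\mid\mathcal G_k,B_g).
$$
Applying the identity conditionally and using orthogonality, we obtain
$$
2\mathcal I=\sum_k\int_0^1\|T_k-\hat T_k\|^2du,\qquad
2\mathcal I_g=\sum_k\int_0^1\|\hat T_{g,k}-\hat T_k\|^2du .
$$
Moreover,
$$
\|T_k-\hat T_k\|^2=\sum_g\mathbb E\,U_{g,k}(T_k-\hat T_k)=\sum_g\mathbb E\,U_{g,k}(\hat T_{g,k}-\hat T_k).
$$
Sum over $k$, integrate over $u$, and apply the Cauchy–Schwarz inequality:
$$
2\mathcal I\le\Big(\sum_{g,k}\mathbb EU_{g,k}^2\Big)^{1/2}\Big(2\sum_g\mathcal I_g\Big)^{1/2}\le(h_u^2GnE)^{1/2}(2\mathcal I)^{1/2}.
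$$
Since $\mathcal I$ is finite by (a), this proves (b).

(c) Fix $\Omega$ and one channel use. Sensors at which $B$ vanishes send functions of $W$ and do not contribute to (4). For the others, write $X_i=f_i(S^n(t_i)/\sigma_i)$ with $\sigma_i=\|S(t_i)\|$. Let $f_{i,l}$ be the projection of $f_i$ on the Hermite polynomials of total degree $l$.

For jointly Gaussian standard vectors $V,V'$ whose cross-covariance is $r$ times the identity, Mehler's formula gives
$$
\mathbb Ef_i(V)f_j(V')=\sum_lr^l\langle f_{i,l},f_{j,l}\rangle .
$$
Put $r_{ij}=r(t_i,t_j)$ and $r'_{ij}=\mathbb ES'(t_i)S'(t_j)/(\sigma_i\sigma_j)$. Apply the formula once to $S$, and once to two copies of $S$ that share $S'$ but have independent $B$. This gives
$$
\mathbb E\operatorname{Cov}(X_i,X_j\mid S'^n)=\sum_l\big(r_{ij}^l-(r'_{ij})^l\big)\langle f_{i,l},f_{j,l}\rangle. \tag{5}
$$
Here $|r'_{ij}|\le1$ and $|r_{ij}-r'_{ij}|\le\varepsilon$. If $1-|r_{ij}|\ge2\varepsilon$, both correlations are at most $a=(1+|r_{ij}|)/2$ in absolute value, so
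$$
|r_{ij}^l-(r'_{ij})^l|\le\varepsilon la^{l-1}\le\frac{\varepsilon}{1-a}=\frac{2\varepsilon}{1-|r_{ij}|}.
$$
Otherwise we bound the difference by $2$. In both cases, (5) is at most
$$
4\min\Big\{1,\frac{\varepsilon}{1-|r_{ij}|}\Big\}\frac{\mathbb EX_i^2+\mathbb EX_j^2}{2}
$$
in absolute value. Summing over $i,j$ and averaging over $\Omega$ gives $\mathbb E\operatorname{Var}(T_k\mid W)\le h_u^2G\sum_i\mathbb EX_{i,k}^2$. Now use (4). ∎

Part (c) limits even very simple processes. Suppose that $\operatorname{Var}S(t)>0$ and $1-|r(t,t')|\ge c|t-t'|^2$ on $[0,1]$, as for a straight line with independent Gaussian slope and intercept. Let $\lambda_0$ be the largest eigenvalue, let $\varepsilon=2D/\lambda_0\le1$, and let $B$ have the law of $\sqrt\varepsilon S$. Distortion $D$ halves the variance of the leading coefficient of $B$, so $\mathcal I\ge\frac n2\log2$. Also $G\le C(1+N\sqrt D)$. Hence $E_O(D)\ge c/(1+N\sqrt D)$, however small the rate-distortion function is.

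### B. The Class of Gaussian Random Processes in $\mathcal B_x$

**Theorem 2.** *For $S\in\mathcal B_x$, all sufficiently small $D$, and all $N\ge2$,*
$$
E_O(D)\ge\frac{cR}{1+Nw},\qquad E_F(D)\ge\frac{cR}{1+N/R},\qquad E_C(D)\ge\frac{cR}{N}.
$$

*Proof.* Use (3) with $B=\delta\sum\xi_g\psi_g$. Choose the largest $m$ for which $\delta^2|\Gamma'|\int\psi^2\ge2D$. Then $m\asymp R$ and $\delta^2\asymp D$. From $\hat S$ and $W$, form
$$
\hat\xi_g=\frac{\int(\hat S-S')\psi_g}{\delta\int\psi_g^2}.
$$
Bessel's inequality gives
$$
\int(S-\hat S)^2\ge\delta^2|\Gamma'|\Big(\int\psi^2\Big)\frac1m\sum_g(\xi_g-\hat\xi_g)^2 .
$$
Thus $nm$ independent standard Gaussian variables are estimated with average error at most $1/2$. This requires $\mathcal I\ge\frac{nm}2\log2$, and Theorem 1 gives $E\ge cR/G$.

In mode C, take $G=N$. In mode F, group the sensors by the support of $\psi_g$ that contains them, and make the remaining sensors singletons. Then $G\le1+N/m$.

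In mode O with $x<3$, we have $w=1/R$, and the bound follows from $E_O\ge E_F$. For $x\ge3$, Lemma 2(a) allows $\varepsilon=C\gamma(w)$ in Theorem 1(c). Also $\gamma(\tau)/\gamma(w)\ge c(\tau/w)^{3/2}$ for $w\le\tau\le1$. Comparing the sum over the sensors with an integral,
$$
G\le C+CN\int_0^\infty\min\{1,(w/\tau)^{3/2}\}\,d\tau\le C(1+Nw).\qquad∎
$$

## V. Upper Bounds on the Minimum Energy

### A. Arbitrary Gaussian Random Processes

We begin with a channel coding result that does not involve the source. It extends amplify-and-forward relaying [11] by passing the signal repeatedly between two groups of relays. This back-and-forth beamforming is due to Haddad and Lévêque [12]. We add superposition coding, so that one run of amplification carries many layers.

**Lemma 3.** *In mode C, let $N\ge6$, and let $q\le N/3$ sensors share a message with at most $e^{n\alpha}$ values, where $\alpha>0$. As $n\to\infty$, the message can be delivered to every node with vanishing error probability, with a silent collector, and with total energy at most*
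$$
\frac{Cn\alpha\log N}{N\log 2q}.
$$
*The scheme uses the channel at most $Cn\alpha\log N/\log 2q$ times.*

*Proof.* Split the message into $H=1+\lfloor\log_4q\rfloor$ parts. Encode them with independent standard Gaussian codebooks of a constant rate $\alpha_0$, chosen below, and of length $n'\asymp n\alpha/H$. Call the codewords $V_0,\dots,V_{H-1}$, and put $\theta=\sum_l2^{-l}V_l$.

Split the other sensors into two relay groups of size at least $N/4$. Each hop takes $n'$ channel uses. In hop 1, each of the $q$ sensors sends $\theta/\sqrt{qN}$. The relay groups then alternate: in hop $p+1$, each member of one group sends $g_p$ times what it received in hop $p$. Every node that is not transmitting listens.

*Amplification.* First suppose that nothing is decoded or subtracted. Let $s_v^{(p)}>0$ be the coefficient of $\theta$ at listener $v$ in hop $p$, and let $\sigma_p=\min_vs_v^{(p)}$. With $\kappa=h_u/h_l$, positivity of the gains gives $s_v^{(p)}\le\kappa\sigma_p$. Also $h_l\sqrt{q/N}\le\sigma_1<h_u$. Choose $g_p$ so that $\sigma_{p+1}=2\sigma_p$. Then $g_p\le8/(h_lN)$.

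Let $a_i$ be the coefficient with which the noise of forwarding relay $i$ in hop $p'<p$ reaches $v$ in hop $p$. These coefficients are positive and within a factor $\kappa$ of each other. They satisfy $\sum_ia_is_i^{(p')}=s_v^{(p)}$, so $a_i\le C\sigma_p/(N\sigma_{p'})$. The total noise variance at $v$ is therefore at most
$$
1+\sum_{p'<p}\frac{C\sigma_p^2}{N\sigma_{p'}^2}\le1+\frac{C\sigma_p^2}{q}. \tag{6}
$$

*Decoding.* Let $p_0\le C\log N$ be the first hop with $\sigma_{p_0}\ge h_u$. In hop $p_0+l$, for $0\le l<H$, every listener decodes $V_l$, and the relays subtract its contribution before forwarding. If the earlier layers were decoded correctly, listener $v$ receives
$$
s_v^{(p_0+l)}\sum_{l'\ge l}2^{-l'}V_{l'}
$$
plus the same noise as before. The coefficient of $V_l$ lies in $[h_u,2\kappa h_u]$. The variance (6) is at most $C$, because $4^l\le q$. Thus $V_l$ sees a memoryless Gaussian channel whose signal-to-interference-and-noise ratio is at least a constant. A small constant rate $\alpha_0$ is decodable.

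The group that transmits in a hop misses the layer decoded in that hop. We therefore run the procedure a second time with the groups exchanged.

*Energy.* When decoding is correct, each forwarded symbol has second moment at most $C$ before multiplication by $g_p$. Each hop, including the first, then costs at most $Cn'/N$. There are at most $C\log N$ hops. To keep this bound after an error, a node stays silent in any hop in which it would exceed twice its energy allowance. By the law of large numbers, this rule adds a vanishing error probability. ∎

### B. The Class of Gaussian Random Processes in $\mathcal B_x$

**Theorem 3.** *For $S\in\mathcal B_x$ there is a constant $C_0$ such that, for all sufficiently small $D$ and all $N\ge C_0R$,*
$$
E_O(D)\le\frac{CR}{1+Nw},\qquad E_F(D)\le\frac{CR^2}{N},\qquad E_C(D)\le\frac{CR}{N}\cdot\frac{\log N}{\log(N/R)} .
$$
*The first two schemes have $n=1$ and $K\le CR$. The second also works over the noisy links from the collector in (1). In the third, the collector is silent and $K\le CR\log N/\log(N/R)$.*

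All three schemes refine a piecewise polynomial estimate through levels $j=0,\dots,J$. Put $\delta_j=2^{-j(x-1)/2}$. Each scheme will have distortion at most $C_*\delta_J^2$, with $C_*$ independent of $J$ and $N$. We take the least $J$ with $C_*\delta_J^2\le D$, so that $2^J\asymp R$.

Level $j$ divides $[0,1]$ into $2^j$ dyadic *cells*. If $C_0$ is large, a cell $Q$ contains $n_Q\asymp N2^{-j}$ sensors, with $n_Q\ge2(d+1)$. Number them in order and put $k_Q=\lfloor n_Q/(d+1)\rfloor$. For $1\le u\le k_Q$, call the sensors $u,u+k_Q,\dots,u+dk_Q$ a *comb*.

The points of a comb are at least $c2^{-j}$ apart. Hence its Lagrange polynomials satisfy, for a constant $A\ge1$,
$$
\sum_v|\ell_v|\le A,\qquad\sum_v|\ell_v'|\le A2^j\qquad\text{on }Q.
$$
The members of the first comb are the *heads* of $Q$. At level $j$, the collector estimates $S$ at every head, and $\hat S_j$ interpolates these estimates on each cell. We set $\hat S_{-1}=0$. By Lemma 1(b), if the errors at the heads have norm at most $C\delta_j$, then
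$$
\sup_t\|S(t)-\hat S_j(t)\|\le C\delta_j. \tag{7}
$$
This also holds for $j=-1$, by Lemma 1(a).

#### 1) Open loop

The sensors do not know the coarse estimate, so they remove the coarse part of their samples by a modulo operation, as in [13]. They send the result as a phase, which lets nearby samples add coherently without being equal.

*The scheme.* Put
$$
L_j=J-j+1,\qquad\eta_j=L_j\delta_j,\qquad a=2^{(x+1)/2}A+2,\qquad M_j=4a\eta_j .
$$
Define $w'$ by $\gamma(w')=\delta_J^2$, so that $w'\asymp w$. For a head $t$ at level $j$, consider the $q\ge c(1+Nw)$ sensors within distance $w'$ of $t$. Each sends the real and imaginary parts of
$$
\frac{\exp(2\pi\mathrm iS(t_i)/M_j)}{qh_{i0}},
$$
and repeats each part $L_j^2$ times. Different heads use different channel uses.

Each use costs at most $1/(h_l^2q)$. The number of uses is $\sum_j2(d+1)2^jL_j^2\le C2^J$. This gives the stated energy.

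By averaging the repetitions, the collector obtains
$$
V=\frac1q\sum_ie^{2\pi\mathrm iS(t_i)/M_j}+\frac{\zeta}{L_j},
$$
where $\zeta$ has independent standard Gaussian real and imaginary parts. Its estimate of $S(t)$ is the number closest to $\hat S_{j-1}(t)$ that is congruent to $M_j\arg V/(2\pi)$ modulo $M_j$.

*Phase error.* Write $M_j\arg V/(2\pi)\equiv S(t)+\nu$, with $|\nu|\le M_j/2$. The angle between $V$ and a unit complex number $z$ is at most $\pi|V-z|$. Therefore
$$
|\nu|\le\frac\pi q\sum_i|S(t_i)-S(t)|+2a\delta_j|\zeta| .
$$
Each difference is Gaussian with norm at most $C\delta_J$, by Lemma 1(a). Minkowski's inequality gives $(\mathbb E|\nu|^p)^{1/p}\le C\sqrt p\,\delta_j$ for $p\ge1$. Hence $\Pr(|\nu|>y\delta_j)\le2e^{-cy^2}$.

*Error propagation.* Let $e$ be the error of the estimate at $t$, and let $e_v$ be the errors at the heads of the parent cell. Then
$$
\hat S_{j-1}(t)-S(t)=\rho+\sum_v\ell_v(t)e_v ,
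$$
where the interpolation error $\rho$ is Gaussian and $\|\rho\|\le C\delta_j$. For $j=0$, the sum is empty and $\rho=-S(t)$. Define
$$
\Delta=(|\rho|-\eta_j)^++(|\nu|-\eta_j)^++\sum_v|\ell_v(t)|\,(|e_v|-\eta_{j-1})^+ .
$$
Since $\eta_{j-1}\le2^{(x+1)/2}\eta_j$, we have
$$
|\hat S_{j-1}(t)-S(t)|+|\nu|\le M_j/4+\Delta .
$$
If $\Delta<M_j/4$, the collector selects $S(t)+\nu$, and $e=\nu$. Otherwise,
$$
|e|\le|\hat S_{j-1}(t)-S(t)|+M_j/2\le4\Delta .
$$
In both cases, $(|e|-\eta_j)^+\le4\Delta$.

Let $b_j$ be the largest value of $\|(|e|-\eta_j)^+\|$ at level $j$, with $b_{-1}=0$. The tails of $\rho$ and $\nu$ give
$$
b_j\le4Ab_{j-1}+C\delta_je^{-cL_j^2}.
$$
Consequently,
$$
b_J\le C\delta_J\sum_{L\ge1}\big(4A\,2^{(x-1)/2}\big)^{L-1}e^{-cL^2}\le C\delta_J .
$$
Since $\eta_J=\delta_J$, the errors at the heads of level $J$ have norm at most $C\delta_J$, and (7) applies. ∎

#### 2) Feedback

The sensors now subtract the collector's estimate, following Schalkwijk and Kailath [14]. This allows a whole cell to transmit coherently.

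Let $t$ be a head of a cell $Q$ at level $j$. Average the Lagrange interpolation formulas at $t$ over the $k_Q$ combs of $Q$. This gives weights with $|a_i|\le A/k_Q$ and $\sum|a_i|\le A$, such that $\sum a_if(t_i)=f(t)$ for every polynomial $f$ of degree at most $d$. In one channel use, the sensors of $Q$ send
$$
X_i=\frac{a_i\big(S(t_i)-\hat S_{j-1}(t_i)\big)}{h_{i0}\delta_j}.
$$
Because $\hat S_{j-1}$ is such a polynomial on $Q$, the collector can form the estimate
$$
\hat S_{j-1}(t)+\delta_jY_0=\sum_ia_iS(t_i)+\delta_jZ_0 .
$$
By Lemma 1(b), its error has norm at most $C\delta_j$, regardless of earlier errors. Thus (7) holds at all levels with one constant.

By (7) at level $j-1$, this channel use costs at most $Cn_Q/k_Q^2\le C2^j/N$. The total energy is at most $C\sum_j4^j/N\le CR^2/N$.

For the noisy links in (1), the collector broadcasts each estimate multiplied by $1/\delta_J$ while the sensors are silent. Sensor $i$ then knows $\hat S_{j-1}(t_i)$ up to an error of norm at most $C\delta_J$. This adds at most $C\delta_J$ to the norm of its residual and to that of the new estimation error. Only the constants change. ∎

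#### 3) Cooperation

Lemma 3 is most efficient when many sensors share the message. A head therefore first sends a very short message, from which its neighbors learn its quantized samples exactly. The neighbors then send these samples together. The block length $n$ tends to infinity.

*Quantization.* For each realization, a head $t$ at level $j$ forms
$$
z=\lfloor S(t)/\delta_j+U\rfloor ,
$$
where $U$ is a fresh shared dither, uniform on $[0,1)$. The estimate $\delta_j(z-U)$ has error at most $\delta_j$, so (7) holds. We deliver these integers to all nodes, level by level. Hence all nodes know $\hat S_{j-1}$ when level $j$ starts.

Suppose that a node has a predictor $V$ of $S(t)$, formed without using $U$. The integer $z-\lfloor V/\delta_j+U\rfloor$ has mean absolute value
$$
y=\mathbb E|S(t)-V|/\delta_j .
$$
Its entropy is at most
$$
(1+y)\log(1+y)-y\log y+\min\{y,1\}\log2\le C\sqrt y .
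$$
By Slepian–Wolf binning [15], the node can recover the $n$ values of $z$ from a random bin index of any rate above $C\sqrt y$. One index serves any finite set of nodes that satisfy this rate condition.

*Forming a cluster.* Take $q=\lceil(N/2^J)^{1/2}\rceil$ consecutive sensors in the cell of $t$, including $t$. For large $C_0$ this is possible, and $q\le N/3$. A member at distance $\tau$ from $t$ has $2^j\tau\le C/q$. Member $i$ uses the predictor
$$
V=S(t_i)+\hat S_{j-1}(t)-\hat S_{j-1}(t_i).
$$
For $j\ge1$, let $v$ range over the heads of the parent cell, which has length $b=2^{1-j}$. Let $e_v$ be their quantization errors, and put $u_v=\ell_v(t)-\ell_v(t_i)$. Then $\sum|u_v|\le A\tau/b$, and
$$
S(t)-V=\mu(S)-\sum_vu_ve_v,\qquad \mu(f)=f(t)-f(t_i)-\sum_vu_vf(v).
$$
The functional $\mu$ vanishes on polynomials of degree at most $d$, and its coefficients have bounded absolute sum. It also satisfies $|\hat\mu(\omega)|\le A(\tau/b)(1+b|\omega|)$. Lemma 1(c) and $|e_v|\le\delta_{j-1}$ give $y\le Cq^{-\beta}$. For $j=0$, the same bound follows from Lemma 1(a).

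The head thus needs a bin index of rate $Cq^{-\beta/2}$. It sends this index by Lemma 3 with a single sender. The energy per realization is at most
$$
\frac{Cq^{-\beta/2}\log N}{N}\le\frac{C\log N}{N\log2q}.
$$

*Sending the samples.* The $q$ sensors now share the sequence $z$. Every node has the predictor $V=\hat S_{j-1}(t)$, for which $y\le C$ by (7). The cluster sends a second bin index, of constant rate, by Lemma 3. This also costs at most $C\log N/(N\log2q)$.

There are at most $CR$ heads, and $\log2q\ge c\log(N/R)$. This gives the stated energy and number of channel uses.

*Decoding errors.* The number of coding steps does not depend on $n$, so the total error probability vanishes. The collector outputs zero if the mean square of its reconstruction over the block exceeds $1+\mathbb E\int\hat S_J^2$, where the expectation refers to the error-free scheme. This event also has vanishing probability. The output now has bounded mean square, so these events contribute $o(1)$ to the distortion by the Cauchy–Schwarz inequality. For large $n$, the distortion is at most $C\delta_J^2$. ∎

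## VI. Comparison of the Lower and Upper Bounds

Theorems 2 and 3 combine to give our main result.

**Theorem 4.** *Let $S\in\mathcal B_x$, let $D$ be sufficiently small, and let $N\ge C_0R$. Uniformly over the gains in $[h_l,h_u]$,*
$$
E_O(D)\asymp\frac{R}{1+Nw},\qquad E_F(D)\asymp\frac{R^2}{N}.
$$
*If also $N\ge R^{1+\epsilon}$ for a fixed $\epsilon>0$, then, with constants that may depend on $\epsilon$,*
$$
E_C(D)\asymp\frac RN .
$$

In each mode, the energy is the rate-distortion function divided by a beamforming gain. In open loop, the gain is the number of sensors whose samples agree to within $\sqrt D$. With feedback, it is the number of sensors per degree of freedom of the process. With cooperation, it is the size of the network.

The first two gains have the same order for $x<3$. For $x>3$, the slope of the process makes the samples in one cell disagree. Feedback lets the sensors remove this slope.

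To obtain the table in Section I, let $E\le1$ with $NE$ large. For small $D$, the lower bounds of Theorem 2 force $Nw\ge1$ in mode O and $N/R\ge1$ in mode F. The two tradeoffs then become $NE\asymp R/w$ and $NE\asymp R^2$. Their solutions have $R\le C\sqrt N$, so Theorem 3 applies. In mode C with $E\le N^{-\epsilon}$, the choice $R\asymp NE$ lies in the range of Theorem 4. Solving for $D$ gives the table.

For the Gauss-Markov process, the exponents of $1/(NE)$ in modes O, F and C are $1/2$, $1/2$ and $1$. For integrated Brownian motion, they are $6/5$, $3/2$ and $3$.

## VII. Conclusion

For processes in $\mathcal B_x$ and $N\ge C_0R$, we determined the order of the minimum energy in open loop and with perfect feedback. We did the same for cooperation when $N\ge R^{1+\epsilon}$. In the remaining range $C_0R\le N<R^{1+\epsilon}$, our cooperative bounds differ by a factor of order $\log N/\log(N/R)$. We have not determined the leading constants.

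When energy is the constraint, the receive antennas in the model of [1] change the scaling law. Without them, the distortion exponent stays below $2$ for every $x$. Feedback removes this ceiling. Noisy reception of the other sensors doubles the exponent of perfect feedback, even when the collector never transmits.

## References

[1] N. Liu and S. Ulukus, "Optimal distortion-power tradeoffs in Gaussian sensor networks," *IEEE ISIT*, 2006. arXiv:cs/0605116.

[2] N. Liu and S. Ulukus, "Dense Gaussian sensor networks: Minimum achievable distortion and the order optimality of separation," arXiv:cs/0611095.

[3] A. Jain, D. Gündüz, S. R. Kulkarni, H. V. Poor and S. Verdú, "Energy-distortion tradeoffs in Gaussian joint source-channel coding problems," *IEEE Trans. Inf. Theory*, 2012.

[4] N. Jiang, Y. Yang, A. Høst-Madsen and Z. Xiong, "On the minimum energy of sending Gaussian multiterminal sources over the Gaussian MAC," arXiv:1301.1061.

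[5] W. U. Bajwa, J. D. Haupt, A. M. Sayeed and R. D. Nowak, "Joint source-channel communication for distributed estimation in sensor networks," *IEEE Trans. Inf. Theory*, 2007.

[6] X. Liu and G. Han, "On continuous-time Gaussian channels," *Entropy*, 2019.

[7] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[8] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, 1975.

[9] A. Lapidoth and S. Tinguely, "Sending a bivariate Gaussian over a Gaussian MAC," *IEEE Trans. Inf. Theory*, 2010.

[10] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[11] M. Gastpar and M. Vetterli, "On the capacity of large Gaussian relay networks," *IEEE Trans. Inf. Theory*, 2005.

[12] S. Haddad and O. Lévêque, "On the broadcast capacity of large wireless networks at low SNR," arXiv:1509.05856.

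[13] Y. Kochman and R. Zamir, "Joint Wyner–Ziv/dirty-paper coding by modulo-lattice modulation," *IEEE Trans. Inf. Theory*, 2009.

[14] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, 1966.

[15] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.
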